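# What If No Adjustment Is Valid? Specification-robust Causal Inference under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement among covariate adjustments is widely read as evidence against hidden bias, and Ghosh and Rothenhäusler (2025) showed how to produce agreement by reweighting the population. Their guarantee needs one adjustment to be valid. We determine what agreement proves when none is. Suppose that each confounder is measured with an unknown probability of at least $\rho$. Suppose also that the confounders at risk of being missed have condition number at most $\kappa$, and that none of them moves the adjusted effect by more than $\delta$. For least-squares adjustment with general covariates, and for nonparametric adjustment with Gaussian covariates, we prove that
$$\text{bias}\ \lesssim\ \Big(\text{range of the adjusted effects}+\sqrt{\delta\,(1+\mathrm{KL})}\Big)^{\gamma}$$
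simultaneously for all reweighted populations, where KL is the divergence from the original population. We find the optimal exponent exactly. It is the probability that planar Brownian motion started at $1$ hits $[0,\rho]$ before leaving the ellipse $|z|+|1-z|<(\kappa+1)/(\kappa-1)$. As $\delta\to0$, the specification-robust estimand is therefore causal whenever $\mathrm{KL}=o(1/\delta)$, even if most confounders are unmeasured. This can fail when KL is of order $1/\delta$.

***Keywords:*** Analytic continuation, coefficient stability, covariate adjustment, multiverse analysis, reweighted population, unmeasured confounding.

## 1 Introduction

Observational studies routinely report a treatment effect under several sets of controls. If the estimates agree, readers conclude that the confounders nobody measured would not have changed the answer either.

When the estimates disagree, Ghosh and Rothenhäusler (2025) propose to change the population. They find the reweighting closest in KL divergence to the original population on which all candidate adjustments give the same value. If one candidate satisfies ignorability, this value is the average treatment effect (ATE) of the new population. The first limitation they list is that every candidate may be invalid. That is the usual concern in an observational study, since all candidates omit the unmeasured confounders.

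Agreement produced by an optimizer need not extend to variables the optimizer never saw. Table 1 shows two examples in which each adjustment gives the same biased answer on the original population. Reweighting achieves exact agreement in both. It recovers the truth in the first and misses it in the second.

| | True effect | Adjusted effects, original population | Common value after reweighting | KL divergence |
|---|---|---|---|---|
| Example 1 | $0$ | from $\theta(1-\rho)/2$ to $\theta/2$ | $0$ | of order $1$ |
| Example 2 | $0$ | from $\theta(1-\rho)/2$ to $\theta/2$ | $\theta(1-\rho)/2$ | of order $N$ |

*Table 1: Two examples with $N$ confounders, of which a fraction $\rho$ is measured. Here $\theta\in(0,1)$ is fixed; see Section 6.*

The argument from agreement is incomplete even without reweighting. Its standard formalizations assume that selection on unobservables is proportional to selection on observables (Altonji et al., 2005; Oster, 2019). With correlated covariates, Oster's constant of proportionality can converge to any real number, even when the measured covariates are a uniformly random subset (Diegert et al., 2025).

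We resolve both difficulties under a positivity condition on measurement: every confounder had some chance of being recorded. The chances may be unknown, unequal, and related to the strength of the confounders. This does not in general identify the ATE of the original population. It does suffice, when there are many weak confounders, to identify the ATE of a population on which the adjustments agree.

**Our contributions**

- We bound the bias from unmeasured confounding by the range of the adjusted effects and the KL divergence, uniformly over reweightings and in the number of confounders (Theorem 2.2). If the measurement probabilities are equal, logarithmically many candidates suffice (Theorem 3.3).
- We characterize how an adjusted effect can vary with the fraction of confounders included. The possible curves are essentially the bounded analytic functions on an ellipse determined by the condition number (Lemma 3.1 and Theorem 3.2).
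- We show that the exponent in our bounds is optimal (Theorem 3.4). In particular, no bound proportional to the range can hold once correlated covariates are allowed.

### 1.1 Related work

**Inference with several candidate models.** Yang et al. (2024), Ghosh and Rothenhäusler (2025) and Bhattacharya et al. (2026) obtain guarantees when at least one candidate is correct. We keep the estimand of Ghosh and Rothenhäusler and allow every candidate to be wrong. Extreme bounds and multiverse analyses (Leamer, 1983; Steegen et al., 2016) report the spread of the estimates. We bound how far outside that spread the truth can lie.

**Coefficient stability.** Treating the measured covariates as a random sample goes back to Altonji et al. (2005), and is developed by Altonji et al. (2019) and Diegert et al. (2025). Oster (2019) and Cinelli and Hazlett (2020) bound the bias given a postulated joint strength of the omitted variables relative to the measured ones. The closest idea is due to Loh and Vansteelandt (2021). They suppose that each confounder has a positive probability of being recorded, and argue that stable estimates then speak against hidden bias. They describe their proposal as heuristic. To our knowledge, Theorem 2.2 is the first proof of this principle for correlated confounders with unknown measurement probabilities, and the first to cover agreement obtained by reweighting.

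**Tools.** Our expansion of regression coefficients adapts the iteration of Eyre and Milton (1999) for composite materials. Duerinckx and Gloria (2016) study regularity in a Bernoulli parameter in that field. Harmonic measure is the classical gauge of stability for analytic continuation (Ransford, 1995; Trefethen, 2020), and Moitra and Saks (2013) use related complex analysis to undo random erasures. Uniformity over reweightings comes from the PAC-Bayesian change of measure (McAllester, 1999).

## 2 Identification without a valid candidate

### 2.1 Problem setup and notation

Let $P$ be the law of $(Y(0),Y(1),A,V,Z)$, with binary treatment $A$ and response $Y=Y(A)$. The covariates $V$ enter every adjustment, and $0<P(A=1\mid V)<1$. The vector $Z=(Z_1,\dots,Z_N)$ lists all other covariates, measured or not. Write $P_{a,v}$ for the law given $(A,V)=(a,v)$. Under it, $Z$ has mean $\nu_{a,v}$ and nonsingular covariance $\Sigma_{a,v}$.

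For $S\subseteq[N]=\{1,\dots,N\}$, we define the outcome regression $\mu_{a,S}(V,Z_S)$ in either of two settings.

- **Least squares.** $\mu_{a,S}(v,\cdot)$ is the best affine predictor of $Y$ from $Z_S$ under $P_{a,v}$. No parametric form is imposed on the law of $Z$.
- **Nonparametric.** $\mu_{a,S}=\mathbb E[Y\mid A=a,V,Z_S]$, and $Z$ is Gaussian under $P_{a,v}$ with $\Sigma_{0,v}=\Sigma_{1,v}$. No form is imposed on the outcome.

**Definition 2.1.** The set $S$ is *valid* if $\mu_{a,S}=\mathbb E[Y(a)\mid V,Z_S]$ for $a=0,1$.

Validity follows from ignorability given $(V,Z_S)$, together with linearity of that one regression in the least-squares setting.

Let $m_S(V)=\mathbb E[\mu_{1,S}-\mu_{0,S}\mid V]$. A *reweighting* is a function $w=w(V)\ge0$ with $\mathbb E[w]=1$ for which the following are finite:
$$\tau(w)=\mathbb E[w\,(Y(1)-Y(0))],\qquad \tau_S(w)=\mathbb E[w\,m_S],\qquad D(w)=\mathbb E[w\log w].$$
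These are the ATE of the population $wP$, the effect adjusted for $S$, and the KL divergence of $wP$ from $P$. If $S$ is valid, then $\tau_S(w)=\tau(w)$.

The analyst observes $(Y,A,V,Z_O)$ for a set $O\subseteq[N]$ that is drawn once for the whole study. We write $\Pr$ for probability over this draw.

**Assumption 1 (Positivity of measurement).** There is a valid set $S^*$, the disjoint union of $S_0$ and $H$, such that $S_0\subseteq O$ always. For some $\rho\in(0,1)$ and some ordering of $H$, each member of $H$ lies in $O$ with conditional probability at least $\rho$, given which earlier members do.

**Assumption 2 (No dominant hidden confounder).** For all $v$, all $i\in H$ and all $S_0\subseteq S\subseteq S^*$, we have $|m_{S\cup\{i\}}(v)-m_S(v)|\le\delta$.

**Assumption 3 (Scale, overlap and collinearity).** Under every $P_{a,v}$:

1. $\mathrm{Var}(Y)\le1$.
2. The means of $Z_{S^*}$ in the two treatment arms are within Mahalanobis distance $B$.
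3. The covariance of $Z_H$, after linearly partialling out $Z_{S_0}$, has condition number at most $\kappa$, where $\kappa>1$.

Thus $S_0$ holds the major confounders, which are always recorded, and $H$ holds many minor ones. Typically $\delta$ is of order $1/|H|$, so the unmeasured part of $H$ can still cause a bias of constant order. Covariates outside $S^*$ may be colliders or mediators.

Unless stated otherwise, the candidates form a family $\mathcal S$ of subsets of $O$ that contains every $S$ with $S_0\subseteq S\subseteq S^*\cap O$. Taking all subsets of $O$ requires no knowledge of $S_0$ or $S^*$. Define
$$\mathrm{Range}(w)=\max_{S,S'\in\mathcal S}|\tau_S(w)-\tau_{S'}(w)|,\qquad \mathrm{Bias}(w)=\min_{S\in\mathcal S}|\tau_S(w)-\tau(w)|.$$
The range is determined by the observed law, and every candidate errs by at most $\mathrm{Bias}(w)+\mathrm{Range}(w)$. The population $w^*$ of Ghosh and Rothenhäusler (2025) minimizes $D(w)$ subject to $\mathrm{Range}(w)=0$. Their estimand $\overline\tau^{\mathtt R}$ is the common value of the $\tau_S(w^*)$.

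### 2.2 Agreement bounds the bias

Define the ellipse
$$\mathcal E_\kappa=\Big\{z\in\mathbb C:\ |z|+|1-z|<\frac{\kappa+1}{\kappa-1}\Big\}.$$
Let $\gamma^*(\kappa,\rho)\in(0,1)$ be the probability that planar Brownian motion started at $1$ hits the segment $[0,\rho]$ before leaving $\mathcal E_\kappa$. Lemma B.2 gives explicit bounds. For instance, $\gamma^*(2,0.5)\in[0.23,0.34]$ and $\gamma^*(2,0.9)\in[0.64,0.66]$.

**Theorem 2.2 (Bias bound for all reweighted populations).** *Suppose that Assumptions 1–3 hold, and let $0<\gamma<\gamma^*(\kappa,\rho)$. There is a constant $C$, depending only on $(\gamma,\kappa,\rho,B)$, such that for each $\alpha\in(0,1)$, with probability at least $1-\alpha$, every reweighting $w$ satisfies*
$$\mathrm{Bias}(w)\le C\Big\{\mathrm{Range}(w)+\sqrt{\delta\big(D(w)+\log(3/\alpha)\big)}\Big\}^{\gamma}.\tag{1}$$

Since (1) holds for all $w$ at once, the population may be chosen after seeing $O$ and the data. The next statement follows immediately.

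**Corollary 2.3 (The specification-robust estimand remains causal).** *Consider a sequence of problems satisfying Assumptions 1–3 with fixed $(\kappa,\rho,B)$. If $\mathrm{Range}(w)\to0$ and $\delta(1+D(w))\to0$ in probability, then $\max_{S\in\mathcal S}|\tau_S(w)-\tau(w)|\to0$ in probability. In particular, $\overline\tau^{\mathtt R}-\tau(w^*)\to0$ in probability whenever $w^*$ exists and $\delta(1+D(w^*))\to0$ in probability.*

Computing $\overline\tau^{\mathtt R}$ requires none of the constants in the assumptions. Example 2 shows that the condition on $\delta D(w)$ cannot be relaxed.

Agreement is also necessary. As long as any candidate might itself be valid, no function of the observed law is guaranteed to come closer to $\tau(w)$ than $\mathrm{Range}(w)/2$ (Ghosh and Rothenhäusler, 2025, Lemma 4.2). Their criterion for identification therefore survives the loss of a valid candidate.

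## 3 Theory for adjustment curves

### 3.1 Which curves can occur

For $x\in\{0,1\}^H$, let
$$f_v(x)=m_{S_0\cup\{i:\,x_i=1\}}(v)-m_{S_0}(v),$$
and extend $f_v$ to a multilinear polynomial on $\mathbb C^H$. The *adjustment curve* of $w$ is
$$F_w(t)=\mathbb E[w(V)f_V(t,\dots,t)].$$
It is the average change in the adjusted effect when each member of $H$ is added independently with probability $t$. The candidates reveal this curve, up to noise, on $[0,\rho]$, while $F_w(1)=\tau(w)-\tau_{S_0}(w)$. The next lemma links the two.

**Lemma 3.1 (Dimension-free analyticity).** *Under Assumption 3, for each $\kappa'>\kappa$ there is $M=M(\kappa,\kappa',B)$ such that*
$$|f_v((1-z)x+zy)|\le M\qquad\text{for all }v,\ \ x,y\in\{0,1\}^H,\ \ z\in\overline{\mathcal E}_{\kappa'}.$$
*In particular, $|F_w|\le M$ on $\overline{\mathcal E}_{\kappa'}$ for every $w$.*

Analyticity on this ellipse is essentially the only constraint, even in the linear Gaussian model
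$$A\sim\mathsf{Ber}(1/2),\qquad Z\mid A\sim\mathcal N(A\Delta,\Sigma),\qquad Y(0)=Y(1)=b^\top\Sigma^{-1}Z,\tag{2}$$
where $I\preceq\Sigma\preceq\kappa I$ and $\|\Delta\|,\|b\|\le1$. Equivalently, $Z$ is drawn first and the treatment follows a logistic model.

This law belongs to both settings of Section 2.1. The treatment has no effect, the set $[N]$ is valid, and Assumption 3 holds with $S_0=\emptyset$ and $B=1$. Gaussian regression gives
$$m_S=\psi([N])-\psi(S),\qquad \psi(S)=\Delta_S^\top\Sigma_{SS}^{-1}b_S\in[-1,1].\tag{3}$$
Let $\phi(t)$ be the mean of $\psi(T)$ when $T$ contains each index independently with probability $t$, so that the adjustment curve is $-\phi$. Let $\mathcal C_\kappa$ be the set of all such $\phi$, over all $N$, $\Sigma$, $\Delta$ and $b$.

**Theorem 3.2 (Every analytic curve occurs).** *For $1<\kappa''<\kappa$ there is $c>0$ with the following property. If $F$ is analytic on $\mathcal E_{\kappa''}$, real on $[0,1]$, and satisfies $F(0)=0$ and $|F|\le c$, then $F$ is a uniform limit on $[0,1]$ of members of $\mathcal C_\kappa$.*

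### 3.2 A short list of candidates

Reconciling all subsets of $O$ can be demanding. When the measurement probabilities are equal and $S_0$ is known, one random nested sequence is enough. Give each measured covariate an independent uniform mark in $[0,1]$. For $K\ge2$, set
$$S_k=S_0\cup\{i\in O:\text{the mark of }i\text{ is at most }u_k\},\qquad u_k=\sin^2\frac{\pi(k-1)}{2(K-1)},\qquad 1\le k\le K.\tag{4}$$

**Theorem 3.3 (Nested candidates).** *Suppose that Assumptions 1–3 hold with $S^*=[N]$, and that the members of $H$ are measured independently with a common unknown probability $p\ge\rho$. Take $\mathcal S=\{S_1,\dots,S_K\}$ and $0<\gamma<\gamma^*(\kappa,\rho)$. There are $C,c>0$, depending only on $(\gamma,\kappa,\rho,B)$, such that with probability at least $1-\alpha$, every $w$ satisfies*
$$\mathrm{Bias}(w)\le C\Big\{\Big(\mathrm{Range}(w)+\sqrt{\delta\big(D(w)+\log(3K/\alpha)\big)}\Big)\log K+e^{-cK}\Big\}^\gamma .$$

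If $K$ is a large enough multiple of $\log(1/\delta)$ and $D(w^*)\le1$, the bias of $\overline\tau^{\mathtt R}$ is thus at most $\delta^{\gamma^*/2-o(1)}$.

### 3.3 Optimality

**Theorem 3.4 (Lower bounds).** *Fix $\kappa>1$, $\rho,\alpha\in(0,1)$ and $\gamma>\gamma^*(\kappa,\rho)$. In each case below, there is a law satisfying Assumptions 1–3 for which the stated event has probability at least $1-\alpha$. The law has the form (2) given $V$, and each covariate is measured independently with probability $\rho$.*

*(a) Let $\mathcal S$ be all subsets of $O$. For all small $\varepsilon>0$ and all $\delta>0$: the original population $w\equiv1$ has $\mathrm{Range}(1)\le\varepsilon$ and $\mathrm{Bias}(1)\ge\varepsilon^\gamma$.*

*(b) Let $\mathcal S$ be given by (4). For all small $\delta>0$ and $2\le K\le\log^2(1/\delta)$: the population $w^*$ exists, $D(w^*)\le1$, and $|\overline\tau^{\mathtt R}-\tau(w^*)|\ge\delta^{\gamma/2}$.*

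*(c) Let $\mathcal S$ be all subsets of $O$. For all $\delta>0$: $\mathrm{Range}(1)\le2/\sqrt\kappa$ and $\mathrm{Bias}(1)\ge1-\rho-2/\sqrt\kappa$.*

By (a), inequality (1) is false for every exponent above $\gamma^*$, including the exponent $1$. By (b), the worst-case bias of the specification-robust estimand in Section 3.2 is exactly $\delta^{\gamma^*/2+o(1)}$. By (c), Corollary 2.3 fails if collinearity is unrestricted.

## 4 Additional technical results

### 4.1 Common factors

Covariates often share strong common factors, which make the condition number large. This kind of collinearity is harmless, because the measured covariates capture the factors.

**Proposition 4.1.** *Replace Assumption 3(3) by the condition that the partial covariance of $Z_H$ equals $\Sigma^0_{a,v}+\Lambda\Gamma_{a,v}\Lambda^\top$. Here $I\preceq\Sigma^0_{a,v}\preceq\kappa I$, the matrix $\Gamma_{a,v}\succeq0$ is arbitrary, and $\Lambda$ has $r$ orthonormal columns and squared row norms at most $\ell$. Require Assumption 2 only for sets $S$ with $\Lambda_{S\cap H}^\top\Lambda_{S\cap H}\succeq(\rho/4)I$, where the subscript selects rows. Then (1) holds for $0<\gamma<\gamma^*(\kappa(1+4/\rho),\rho/2)$, with probability at least $1-\alpha-re^{-\rho/(16\ell)}$.*

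### 4.2 Independent covariates of any type

Theorems 2.2 and 3.3 use the Gaussian model and Assumption 3 only through Lemma 3.1. Suppose instead that adjustment is nonparametric and that, under each $P_{a,v}$, the covariates are independent and $\mathrm{Var}(Y)\le1$. Let $L_i$ be the likelihood ratio of $Z_i$ in arm $1-a$ against arm $a$, and assume $\sum_{i\in S^*}\mathrm{Var}(L_i)\le B^2$.

The function $h_a$ of Appendix A.2 then has multilinear extension $\mathrm{Cov}\big(Y,\prod_{i\in S^*}(1+x_i(L_i-1))\big)$, with $x_i=1$ on $S_0$. By Cauchy–Schwarz and independence, its modulus is at most $\exp(B^2\max_i|x_i|^2/2)$. So Lemma 3.1 holds on every ellipse, and both theorems hold for every $\gamma\in(0,1)$.

## 5 Practical considerations

**Confidence intervals.** Let $\widehat w$ be any data-dependent reweighting. Suppose that, with probability at least $1-\beta$, an interval $[\widehat L,\widehat U]$ contains all candidate values $\tau_S(\widehat w)$ and $\widehat D\ge D(\widehat w)$. Widen the interval on each side by
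$$C\Big\{\widehat U-\widehat L+\sqrt{\delta\big(\widehat D+\log(3/\alpha)\big)}\Big\}^\gamma.$$
By Theorem 2.2 and a union bound, the result covers $\tau(\widehat w)$ with probability at least $1-\alpha-\beta$.

**The divergence is a diagnostic for bias.** Among populations with exact agreement, $w^*$ minimizes the bound (1). This gives a second reason to minimize the KL divergence, besides staying near the original population. The total divergence should be reported along with marginal plots. No single covariate shifts more in Example 2 than in Example 1, yet only Example 1 gives the right answer.

## 6 Illustrations

Fix $\theta\in(0,1)$, and let $V=(V_1,\dots,V_N)$ be a vector of uniform signs. Given $V$, use (2) with $\Sigma=I$, $\Delta_i=N^{-1/2}$ and $b_i=(\theta+V_i)/(2\sqrt N)$. Measure each $Z_i$ independently with probability $\rho$. By (3),
$$m_S(V)=\frac1{2N}\sum_{i\notin S}(\theta+V_i).$$
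So $\delta=1/N$, and $\tau_S(1)=\theta(1-|S|/N)/2$ although the true effect is zero. All subsets of $O$ agree exactly when $\mathbb E[wV_i]=-\theta$ for every $i\in O$. Let $d(\theta)\le\theta^2$ be the KL divergence of a sign with mean $\pm\theta$ from a uniform sign.

**Example 1 (One source of heterogeneity).** Let $V_1=\dots=V_N$. If $O$ is non-empty, then $D(w^*)=d(\theta)$ and $\overline\tau^{\mathtt R}=0$. Reconciling the measured confounders also cancels the unmeasured ones.

**Example 2 (Overfitted agreement).** Let the $V_i$ be independent. Then $w^*$ tilts only the signs indexed by $O$, so
$$D(w^*)=|O|\,d(\theta)\le\theta^2/\delta,\qquad \overline\tau^{\mathtt R}=\frac\theta2\Big(1-\frac{|O|}N\Big).$$
The bias tends to $\theta(1-\rho)/2$. Hence Corollary 2.3 fails if $\delta D(w^*)$ is only required to stay below a fixed positive constant, however small.

## 7 Discussion

Agreement among invalid adjustments controls the bias from many weak unmeasured confounders, provided that each could have been measured. Agreement obtained by reweighting counts as well, until the divergence reaches the order of the effective number of confounders, $1/\delta$.

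The results have limitations. The assumptions concern unmeasured variables and cannot be tested. They exclude a single strong hidden confounder, and a class of confounders that no study could record. A reconciling population need not exist. The constants are not optimized, and $\gamma^*$ is small under strong collinearity, so informative numerical bounds may require very close agreement.

Our lower bounds concern what follows from the range and the divergence. Other features of the observed law may carry more information. Finally, when all subsets of $O$ agree exactly, we show only that the optimal power of $\delta D(w)$ lies between $\gamma^*/2$ and $1/2$.

# Appendices

## A Main proofs

Put $R_\kappa=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. The map $z\mapsto2z-1$ sends $\mathcal E_\kappa$ to the Bernstein ellipse with parameter $R_\kappa$. We use two classical facts.

**(F1)** A polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ is bounded by $R_\kappa^k$ on $\overline{\mathcal E}_\kappa$ (Bernstein's lemma; Ransford, 1995, Section 5.5).

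**(F2)** Let $F$ be analytic and bounded by $M$ on $\mathcal E_\kappa$. On $[0,1]$, its polynomial interpolant at the points $u_1,\dots,u_K$ of (4) is within $4MR_\kappa^{1-K}/(R_\kappa-1)$ of $F$, and is bounded by $(1+\frac2\pi\log K)\max_k|F(u_k)|$ (Trefethen, 2013, Theorems 8.2 and 15.2).

### A.1 Proof of Theorem 2.2

Generate $O\cap H$ sequentially from independent uniform variables $U_i$, including $i$ when $U_i$ is at most its conditional probability of being measured. By Assumption 1, $S_0\cup\{i\in H:U_i\le t\}$ is a candidate for every $t\le\rho$. Put
$$X_i^t=\mathbf 1\{U_i\le t\},\qquad \epsilon_t(v)=f_v(X^t)-f_v(t,\dots,t).$$
Then $\mathbb E[wf_V(X^t)]$ is a difference of two candidate values, where $\mathbb E$ integrates over $V$ only. Hence
$$|F_w(t)|\le\mathrm{Range}(w)+|\mathbb E[w\,\epsilon_t(V)]|,\qquad 0\le t\le\rho.\tag{5}$$

By Lemma B.2, choose $\kappa'>\kappa$ with $\gamma^*(\kappa',\rho)=\gamma$. Run Brownian motion from $1$ until it leaves $\mathcal E_{\kappa'}\setminus[0,\rho]$. Let $\omega$ be the law of the exit point, conditional on its lying in $[0,\rho]$.

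The function $\log|F_w|$ is subharmonic, and is at most $\log M$ on $\overline{\mathcal E}_{\kappa'}$ by Lemma 3.1. So its value at $1$ is at most its mean at the exit point. With Jensen's inequality, this gives
$$|F_w(1)|\le M^{1-\gamma}\Big(\int|F_w|\,d\omega\Big)^\gamma.\tag{6}$$
Since $S_0$ is a candidate, $\mathrm{Bias}(w)\le|F_w(1)|$. Insert (5) into (6) and apply Lemma B.1, noting that $\omega$ does not depend on $w$. $\square$

### A.2 Proof of Lemma 3.1

**Reduction to a projection.** Fix $v$ and drop it from the notation. Write $\mathbb E_a$ for expectation under $P_{a,v}$. Let $e=P(A=1\mid V=v)$ and $h_a(S)=\mathbb E_{1-a}[\mu_{a,S}]-\mathbb E_a[Y]$. Since $\mathbb E_a[\mu_{a,S}]=\mathbb E_a[Y]$,
$$m_S=m_\emptyset+(1-e)h_1(S)-e\,h_0(S).$$
It therefore suffices to prove the bound for the multilinear extension of each $h_a$.

Fix $a$, discard the covariates outside $S^*$, and work in $L^2(P_{a,v})$. Let
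$$\xi_S=(\nu_{1-a}-\nu_a)_S^\top\,\Sigma_{SS}^{-1}\,(Z-\nu_a)_S.$$
This is the orthogonal projection of $\xi=\xi_{S^*}$ onto the span of the centered $Z_i$, $i\in S$. By Assumption 3, $\|\xi\|\le B$.

With $\bar Y=Y-\mathbb E_a[Y]$, we have $h_a(S)=\Psi(\xi_S)$, where
$$\Psi(u)=\mathbb E_a[\bar Yu]\qquad\text{or}\qquad\Psi(u)=\mathbb E_a\big[\bar Y\exp(u-\mathbb E_a[u^2]/2)\big]$$
in the least-squares and nonparametric settings, respectively. In the latter case, the exponential at $u=\xi_S$ is the likelihood ratio of $Z_S$ between the arms.

In both cases $\Psi$ is entire on the complex span of the centered covariates, and Cauchy–Schwarz gives
$$|\Psi(u)|\le\exp(\|u\|^2/2).\tag{7}$$
In the Gaussian case, this uses $\mathbb E_a|\exp(u-\mathbb E_a[u^2]/2)|^2=\exp(\|u\|^2)$.

**Expansion of the projection.** Let $\widetilde Z$ be the residual from the affine regression of $Z_H$ on $Z_{S_0}$. Multiply it by a scalar so that its covariance $\widetilde\Sigma$ has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. The vector $c=\mathbb E_a[\widetilde Z\xi]$ has norm at most $\kappa^{1/4}B$.

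Let $T\subseteq H$ have indicator $x$. Then $\xi_{S_0\cup T}=\xi_{S_0}+\beta^\top\widetilde Z$, where $\beta$ vanishes off $T$ and $c-\widetilde\Sigma\beta$ vanishes on $T$. With $J=\mathrm{diag}(2x_i-1)$, these two conditions read
$$\beta-(c-\widetilde\Sigma\beta)=J\{\beta+(c-\widetilde\Sigma\beta)\}.$$
Set $W=(I-\widetilde\Sigma)(I+\widetilde\Sigma)^{-1}$, so that $\|W\|\le1/R_\kappa$. The last display becomes $(I-JW)(I+\widetilde\Sigma)\beta=(I+J)c$. Therefore
$$\xi_{S_0\cup T}=\xi_{S_0}+\sum_{k\ge1}\chi_k(x),\qquad \chi_k(x)=\widetilde Z^\top(I+\widetilde\Sigma)^{-1}(JW)^{k-1}(I+J)c.$$
Each $\chi_k$ is a polynomial of degree at most $k$ in $x$. Since $\|\widetilde\Sigma^{1/2}(I+\widetilde\Sigma)^{-1}\|\le1/2$, we have $\|\chi_k(x)\|\le\kappa^{1/4}BR_\kappa^{1-k}$ on $\{0,1\}^H$.

**Passage to the ellipse.** Choose $s$ with $R_{\kappa'}<s<R_\kappa$, and expand
$$\Psi\Big(\xi_{S_0}+\sum_{k\ge1}\zeta^k\chi_k(x)\Big)=\sum_{k\ge0}p_k(x)\zeta^k.$$
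The left side is analytic for $|\zeta|<R_\kappa$. By (7), it is bounded on $|\zeta|\le s$ by a constant $M_0$ depending only on $(\kappa,s,B)$. Cauchy's estimate gives $|p_k(x)|\le M_0s^{-k}$ on $\{0,1\}^H$.

By the Taylor expansion of $\Psi$ at $\xi_{S_0}$, the coefficient $p_k$ is a finite sum of multilinear forms in $\chi_{k_1},\dots,\chi_{k_j}$ with $k_1+\dots+k_j=k$. So $p_k$ has degree at most $k$ in $x$.

The multilinear extension of $p_k$ also has degree at most $k$, and obeys the same bound on $[0,1]^H$. By (F1), its modulus at $(1-z)x+zy$ is at most $M_0(R_{\kappa'}/s)^k$ for $z\in\overline{\mathcal E}_{\kappa'}$. Since $h_a=\sum_kp_k$, summing over $k$ completes the proof. $\square$

### A.3 Proof of Theorem 3.2

Let $\overline{\mathcal C}$ be the uniform closure of $\mathcal C_\kappa$ on $[0,1]$. It is symmetric, since we may replace $b$ by $-b$. It is convex, since we may take the direct sum of two models after scaling their vectors by $\sqrt\lambda$ and $\sqrt{1-\lambda}$.

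Define $\|F\|_*=\inf\{s>0:F\in s\overline{\mathcal C}\}$. This gauge dominates the supremum norm, and obeys the triangle inequality for uniformly convergent sums and integrals. The function $t\mapsto t$ has gauge at most $1$, as the model $\Sigma=\Delta=b=1$ shows.

**A family of curves from random projections.** We use the following result (Wachter, 1980; Voiculescu et al., 1992, Section 3.6). Let $\Pi_0$ be a coordinate projection and $\Pi$ an independent uniformly random orthogonal projection in $\mathbb R^n$. Suppose that their ranks, divided by $n$, tend to $t,u\in(0,1)$. Then, for $s>0$, in probability,
$$\frac1n\mathrm{tr}\,(I+\Pi_0\Pi\Pi_0/s)^{-1}\to\frac{2+s-u-t+\sqrt{s^2+2s(u+t-2ut)+(u-t)^2}}{2(1+s)}.\tag{8}$$

Take $\Sigma=I+(\kappa-1)\Pi$, and let $\Delta=b$ be a uniformly chosen coordinate vector. Averaging the resulting curves shows that the mean of $n^{-1}\mathrm{tr}\,\Sigma_{TT}^{-1}$, as a function of $t$, lies in $\overline{\mathcal C}$.

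Let $\Pi_0$ project onto the coordinates in $T$, and let $s=1/(\kappa-1)$. The left side of (8) is then $n^{-1}\mathrm{tr}\,\Sigma_{TT}^{-1}+1-|T|/n$. By bounded convergence, the averaged curves tend to
$$g_u(t)=\frac{l+\sqrt{l^2+4\kappa t(1-t)}}{2\kappa},\qquad l=(\kappa+1)t-1-(\kappa-1)u.\tag{9}$$
Members of $\overline{\mathcal C}$ are uniformly Lipschitz by Lemma 3.1 and Cauchy's estimate. So the convergence is uniform and $g_u\in\overline{\mathcal C}$. By continuity, this holds for all $u\in[0,1]$.

Put $x=2t-1$, $y=2u-1$ and $\eta=(\kappa+1)/(\kappa-1)$. Then
$$g_u(t)=\frac{\kappa-1}{4\kappa}\big(\eta x-y+\sqrt q\big),\qquad q=(\eta-xy)^2-(1-x^2)(1-y^2)>0.$$
Differentiating twice gives $\partial_x^2g_u=(1-y^2)q^{-3/2}/(\kappa-1)$.

**Diagonalizing the family.** Let $\mathsf P_k$ be the Legendre polynomials. We claim that, for $k\ge1$, there is a constant $\lambda_k$ with
$$\int_{-1}^1(1-y^2)\,q^{-3/2}\,\mathsf P_k'(y)\,dy=\lambda_k\mathsf P_k'(x).\tag{10}$$
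The elementary formula $\int_0^\pi(a_1-a_2\cos\vartheta)^{-3}\sin^2\vartheta\,d\vartheta=\frac\pi2(a_1^2-a_2^2)^{-3/2}$, valid for $a_1>|a_2|$, gives
$$q^{-3/2}=\frac2\pi\int_0^\pi\frac{\sin^2\vartheta\,d\vartheta}{\big(\eta-xy-\sqrt{1-x^2}\sqrt{1-y^2}\cos\vartheta\big)^3}.$$
So the left side of (10) is a constant multiple of $\int(\eta-\sigma^\top\sigma')^{-3}\mathsf P_k'(\sigma_1)\,d\sigma$ over the unit sphere of $\mathbb R^5$, where $\sigma'$ is a unit vector with first coordinate $x$.

The function $\mathsf P_k'(\sigma_1)$ is a zonal spherical harmonic on that sphere, because $\mathsf P_k'$ is the Gegenbauer polynomial $C_{k-1}^{3/2}$. By the Funk–Hecke theorem, spherical harmonics are eigenfunctions of every continuous kernel that depends only on $\sigma^\top\sigma'$ (Atkinson and Han, 2012, Chapter 2). This proves (10).

To find $\lambda_k$, set $x=1$, where $q=(\eta-y)^2$ and $\mathsf P_k'(1)=k(k+1)/2$. Integrate by parts using $((1-y^2)\mathsf P_k')'=-k(k+1)\mathsf P_k$, and then apply Rodrigues' formula:
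$$\lambda_k=\int_{-1}^1\frac{\mathsf P_k(y)}{(\eta-y)^2}\,dy=(k+1)\int_{-1}^1\Big(\frac{1-y^2}{2(\eta-y)}\Big)^k\frac{dy}{(\eta-y)^2}.$$
The fraction in parentheses has maximum $\eta-\sqrt{\eta^2-1}=1/R_\kappa$. Hence $\lambda_k>0$ and $\lambda_k^{1/k}\to1/R_\kappa$.

**Synthesis.** Let
$$G_k(t)=\int_{-1}^1\mathsf P_k'(y)\,g_{(1+y)/2}(t)\,dy,\qquad I_k(t)=\int_{-1}^{2t-1}\mathsf P_k(y)\,dy.$$
For $k\ge1$, we have $\|G_k\|_*\le\int|\mathsf P_k'|\le2k$. By (10), the function $G_k-\lambda_kI_k/(\kappa-1)$ is affine. Since $G_k(0)=I_k(0)=I_k(1)=0$, it equals $G_k(1)\,t$. Therefore
$$\|I_k\|_*\le4k(\kappa-1)/\lambda_k\quad(k\ge1),\qquad\|I_0\|_*\le2.$$

Now let $F$ be as in the theorem, and fix $\kappa''<\kappa_1<\kappa$. By Cauchy's estimate, $dF/dx$ is bounded on $\mathcal E_{\kappa_1}$ by a constant times $c$. Since $\mathsf P_k$ is orthogonal to polynomials of lower degree, (F2) shows that the Legendre coefficients $c_k$ of $dF/dx$ satisfy $|c_k|\le C_1c\,(k+1)R_{\kappa_1}^{-k}$.

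Thus $F=\sum_kc_kI_k$ uniformly on $[0,1]$. As $R_{\kappa_1}>R_\kappa$, we obtain $\|F\|_*\le\sum_k|c_k|\,\|I_k\|_*\le C_2c$, with $C_2$ depending only on $(\kappa,\kappa'')$. Take $c=1/C_2$. $\square$

### A.4 Proof of Theorem 3.3

Realize the measurement and the marks together: put $i\in H$ in $O$ when $U_i\le p$, and give it the mark $U_i/p$. Then $S_k=S_0\cup\{i:U_i\le pu_k\}$, so the inequality in (5) holds at each $t=pu_k$.

Apply Lemma B.1 to the point mass at each of these $K$ points, with $\alpha/K$ in place of $\alpha$. With probability at least $1-\alpha$, every $w$ satisfies
$$\max_k|F_w(pu_k)|\le\mathrm{Range}(w)+C\sqrt{\delta\big(D(w)+\log(3K/\alpha)\big)}.$$
Choose $\kappa'$ as in Appendix A.1. The ellipse $\mathcal E_{\kappa'}$ is convex and contains $0$, so $z\mapsto F_w(pz)$ is bounded by $M$ on it. By (F2),
$$\sup_{[0,p]}|F_w|\le\Big(1+\frac2\pi\log K\Big)\max_k|F_w(pu_k)|+\frac{4MR_{\kappa'}^{1-K}}{R_{\kappa'}-1}.$$
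Since $p\ge\rho$ and $S_1=S_0$ almost surely, (6) completes the proof. $\square$

### A.5 Proof of Theorem 3.4

Let $\phi\in\mathcal C_\kappa$ come from a model with $n$ covariates and set function $\psi$. Form the direct sum of $L$ copies, scaling $\Delta$ and $b$ by $L^{-1/2}$. This *replicated model* has $N=nL$ covariates, and by (3),
$$m_S=\phi(1)-\frac1L\sum_{j=1}^L\psi(T_j),\tag{11}$$
where $T_j$ is the part of $S$ in copy $j$. Assumption 2 holds once $L\ge2/\delta$. In all the models below, $\tau(w)=0$ for every $w$.

**Parts (a) and (c).** Let $V$ be a uniform permutation of $[N]$. Given $V$, use the replicated model with its covariates relabeled by $V$.

For fixed $S$, each $T_j$ records which of $n$ draws without replacement from $[N]$ fall in $S$. Draws with replacement contain a repeat with probability at most $n^2/(2N)$, and $|\psi|\le1$. Hence
$$\big|\tau_S(1)-\phi(1)+\phi(|S|/N)\big|\le n/L\qquad\text{for every }S.$$
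As $L\to\infty$, we have $|O|/N\to\rho$ in probability. So, uniformly over $S\subseteq O$, the distance from $\tau_S(1)$ to the set $\{\phi(1)-\phi(t):0\le t\le\rho\}$ tends to zero in probability.

For (a), apply Lemma B.3 with an exponent strictly between $\gamma^*$ and $\min(\gamma,1)$. For small $\varepsilon$, it gives $\phi$ with $|\phi|\le\varepsilon/4$ on $[0,\rho]$ and $\phi(1)\ge\varepsilon^\gamma+\varepsilon$. Take $L$ large.

For (c), take $u=\rho$ in (9). For $t\le\rho$ we have $l\le1$, so
$$0\le g_\rho(t)\le\frac{2+\sqrt\kappa}{2\kappa}\le\frac3{2\sqrt\kappa}.$$
Also $g_\rho(1)=1-\rho+\rho/\kappa$. Take $\phi\in\mathcal C_\kappa$ close to $g_\rho$, and then $L$ large.

**Part (b).** Put $n'=\lceil1/\delta\rceil$ and $\varepsilon=\rho/(8K^2\sqrt{n'})$. Fix $\gamma^*<\gamma_1<\min(\gamma,1)$. By Lemma B.3, choose $\phi$ with $|\phi|\le\varepsilon$ on $[0,\rho]$ and $\phi(1)\ge\varepsilon^{\gamma_1}$.

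Take the replicated model without relabeling, and scale its two vectors by $1/\sqrt2$. Let $m_S^0$ be its contrasts, which are half of (11). Let $V$ be uniform on $\{\pm1\}^{n'}$. Append $n'$ new covariates with identity covariance, $\Delta_i=(2n')^{-1/2}$ and $b_i=V_i(2n')^{-1/2}$. Assumptions 1–3 hold for large $L$, and
$$m_S(V)=m_S^0+\frac1{2n'}\sum_{i\text{ new},\ i\notin S}V_i .$$

Let $N_k$ be the set of new covariates in $S_{k+1}\setminus S_k$. For small $\delta$ and then large $L$, with probability at least $1-\alpha$,
$$|m^0_{S_k}-\phi(1)/2|\le\varepsilon\quad(k\le K),\qquad |N_k|\ge\frac{\rho n'}{2K^2}\quad(k<K).$$
The first claim follows from the law of large numbers in (11), which gives $m^0_{S_k}\to(\phi(1)-\phi(\rho u_k))/2$. The second follows from Chernoff's bound, since $u_{k+1}-u_k\ge K^{-2}$ and $K\le\log^2(1/\delta)$.

The candidates agree exactly when, for each $k<K$, the average of $\mathbb E[wV_i]$ over $N_k$ equals
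$$\theta_k=\frac{2n'\,(m^0_{S_{k+1}}-m^0_{S_k})}{|N_k|}.$$
On the event above, $|\theta_k|\le8K^2\varepsilon/\rho=1/\sqrt{n'}$.

Consider the product law that gives mean $\theta_k$ to the signs in $N_k$ and mean zero to the others. It is an exponential tilt in the constrained statistics and it meets the constraints. It is therefore the KL projection $w^*$, and $D(w^*)\le\sum_k|N_k|\theta_k^2\le1$.

The signs of the unmeasured covariates keep mean zero, so
$$\overline\tau^{\mathtt R}=\tau_{S_K}(w^*)=m^0_{S_K}\ge\varepsilon^{\gamma_1}/2-\varepsilon.$$
Since $\varepsilon=\delta^{1/2+o(1)}$, this exceeds $\delta^{\gamma/2}$ for small $\delta$. $\square$

### A.6 Proof of Proposition 4.1

With the $U_i$ of Appendix A.1, let $T=\{i\in H:U_i\le\rho/2\}\subseteq O$. The matrix $\Lambda_T^\top\Lambda_T$ is a sum of independent positive semidefinite terms of norm at most $\ell$, and has mean $(\rho/2)I$. By the matrix Chernoff bound (Tropp, 2012, Section 5), $\Lambda_T^\top\Lambda_T\succeq(\rho/4)I$ except with probability $re^{-\rho/(16\ell)}$. Condition on such a $T$.

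Write $\Sigma=\Sigma^0+\Lambda\Gamma\Lambda^\top$. For $u$ supported on $H\setminus T$, the partial variance of $u^\top Z$ given $Z_{S_0\cup T}$ is the minimum of $(u-x)^\top\Sigma(u-x)$ over $x$ supported on $T$. This is at least $\|u\|^2$.

The choice $x=\Lambda_T(\Lambda_T^\top\Lambda_T)^{-1}\Lambda^\top u$ gives $\Lambda^\top(u-x)=0$ and $\|x\|^2\le4\|u\|^2/\rho$. So the minimum is at most $\kappa(1+4/\rho)\|u\|^2$. Thus Assumptions 2 and 3 hold for $S_0\cup T$ and $H\setminus T$, with condition number $\kappa(1+4/\rho)$.

Given $T$, the variables $U_i'=(U_i-\rho/2)/(1-\rho/2)$, $i\in H\setminus T$, are independent and uniform, and $U_i'\le\rho/2$ implies $i\in O$. The argument of Appendix A.1 now applies with these variables and with $\rho/2$ in place of $\rho$. $\square$

## B Supporting results

**Lemma B.1 (Concentration for all reweightings).** *Under Assumptions 2 and 3, let $\omega$ be a probability measure on $[0,1]$, and define $\epsilon_t$ as in Appendix A.1. There is $C=C(\kappa,B)$ such that, with probability at least $1-\alpha$, every $w$ satisfies*
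$$\int|\mathbb E[w\,\epsilon_t(V)]|\,\omega(dt)\le C\sqrt{\delta\big(D(w)+\log(3/\alpha)\big)}.$$

*Proof.* Fix $v$ and $x\in\{0,1\}^H$. Let $d_i$ be the change in $f_v(x)$ when $x_i$ is flipped. If $y$ is obtained by flipping the coordinates in a set $T$, the derivative of $f_v((1-z)x+zy)$ at $z=0$ is $\sum_{i\in T}d_i$.

By Lemma 3.1 with $\kappa'=2\kappa$ and Cauchy's estimate, this sum is bounded by a constant $C_0(\kappa,B)$. Taking the positive and the negative $d_i$ in turn gives $\sum_i|d_i|\le2C_0$. By Assumption 2, $\sum_id_i^2\le\varsigma:=2C_0\delta$.

We now use Theorem 6.7 of Boucheron et al. (2013): if a function $f$ of independent variables satisfies $\sum_i(f-\inf_{x_i}f)^2\le\varsigma$, then it exceeds its mean by more than $s$ with probability at most $e^{-s^2/(2\varsigma)}$. Applied to $\pm f_v(X^t)$, it gives $\Pr(|\epsilon_t(v)|>s)\le2e^{-s^2/(2\varsigma)}$. Hence $\exp(\epsilon_t(v)^2/(4\varsigma))$ has mean at most $3$.

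By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha$,
$$\int\mathbb E\big[\exp(\epsilon_t(V)^2/(4\varsigma))\big]\,\omega(dt)\le3/\alpha.$$
On this event, apply the Donsker–Varadhan inequality $\mathbb E_Q[G]\le D_{\mathrm{KL}}(Q\,\|\,Q_0)+\log\mathbb E_{Q_0}[e^G]$ with $Q=wP\otimes\omega$ and $Q_0=P\otimes\omega$. For every $w$, it yields
$$\int\mathbb E[w\,\epsilon_t(V)^2]\,\omega(dt)\le4\varsigma\big(D(w)+\log(3/\alpha)\big).$$
Cauchy–Schwarz finishes the proof. $\square$

**Lemma B.2 (The exponent).** *The map $\kappa\mapsto\gamma^*(\kappa,\rho)$ is continuous and non-increasing. It tends to $1$ as $\kappa\downarrow1$ and to $0$ as $\kappa\to\infty$. With $\eta=(\kappa+1)/(\kappa-1)$, the number $1-\gamma^*$ lies between the two values of*
$$\frac{\operatorname{arccosh}\{(2-\rho)/\rho\}}{\operatorname{arccosh}\{(\eta\pm(1-\rho))/\rho\}}.$$

*Proof.* The function $\operatorname{arccosh}\{(|z|+|z-\rho|)/\rho\}$ is harmonic off $[0,\rho]$ and vanishes on that segment. On $\partial\mathcal E_\kappa$ it lies between the two denominators, by the triangle inequality. Optional stopping gives the stated bounds, and hence the limit as $\kappa\downarrow1$.

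As $\kappa\to\infty$, the Brownian path must travel a distance $1-\rho$ inside a strip of vanishing width, so $\gamma^*\to0$.

Finally, let $\kappa_1<\kappa_2$. By the strong Markov property, $\gamma^*(\kappa_1,\rho)-\gamma^*(\kappa_2,\rho)$ is nonnegative and at most the probability of reaching $[0,1]$ from $\partial\mathcal E_{\kappa_2}$ before leaving $\mathcal E_{\kappa_1}$. Optional stopping for $\operatorname{arccosh}(|z|+|1-z|)$ shows that this probability is $1-\log R_{\kappa_2}/\log R_{\kappa_1}$. Continuity follows. $\square$

**Lemma B.3 (Nearly flat curves with large bias).** *If $\gamma>\gamma^*(\kappa,\rho)$, then for all small $\varepsilon>0$ there is $\phi\in\mathcal C_\kappa$ with $|\phi|\le\varepsilon$ on $[0,\rho]$ and $\phi(1)\ge\varepsilon^\gamma$.*

*Proof.* By Lemma B.2, choose $1<\kappa''<\kappa$ with $\gamma'':=\gamma^*(\kappa'',\rho)<\gamma$. The doubly connected domain $\mathcal E_{\kappa''}\setminus[0,\rho]$ has a conformal map $\zeta$ onto an annulus $\{1<|\zeta|<Q\}$, with $|\zeta|\to1$ at the segment.

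The function $\log|\zeta|/\log Q$ is the harmonic measure of the outer boundary. After a rotation, we therefore have $\zeta(1)=Q^{1-\gamma''}$. The analytic functions $\zeta(z)$ and $\overline{\zeta(\bar z)}$ have the same modulus and agree at $1$, so they coincide.

For an integer $j\ge1$, let $G=\zeta^j+\zeta^{-j}$. Its imaginary part tends to zero at the segment and vanishes on the rest of the real axis. By Schwarz reflection, $G$ extends analytically to $\mathcal E_{\kappa''}$ and is real on $[0,1]$. Moreover, $|G|\le2Q^j$ everywhere, $|G|\le2$ on $[0,\rho]$, and $G(1)\ge Q^{j(1-\gamma'')}$.

With $c$ from Theorem 3.2, the function $F=c\,(G-G(0))/(4Q^j)$ satisfies the hypotheses of that theorem, and
$$\sup_{[0,\rho]}|F|\le cQ^{-j},\qquad F(1)\ge\frac c4\big(Q^{-j\gamma''}-2Q^{-j}\big).$$
Take the least $j$ with $cQ^{-j}\le\varepsilon/2$, and take $\phi\in\mathcal C_\kappa$ within $\varepsilon/2$ of $F$ on $[0,1]$. Since $\gamma''<\min(\gamma,1)$, we have $\phi(1)\ge\varepsilon^\gamma$ for all small $\varepsilon$. $\square$
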